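\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage{natbib}
\usepackage{hyperref}

\title{\LARGE \textbf{A short proof of the variance reduction formula\\ for the transferred Hill estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\RVR}{\mathrm{RVR}}

\begin{document}

\maketitle

\noindent\rule{\linewidth}{0.4pt}
The transferred Hill estimator of Bocquet-Nouaille, Morio and Bobbia uses unpaired source observations to improve the estimation of a target Extreme Value Index (EVI). Their main result expresses its asymptotic relative variance reduction through the target--source dependence. The reduction does not involve the target EVI, nor the source EVI when the latter is positive. We give a short proof. The reduction equals the fraction of unpaired data times the squared cosine of the angle between a vector and a plane, and for a heavy-tailed source this plane has an explicit orthogonal basis. The proof also corrects two factors in the original formulas. A separate argument justifies treating the random thresholds as fixed, a step previously taken for granted, for a source in any max-domain of attraction.

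\noindent\rule{\linewidth}{0.4pt}

\section{Introduction}

The Extreme Value Index (EVI) measures the heaviness of a tail. Its usual estimators, such as that of \citet{hill}, retain the $k$ largest of $n$ observations, so their variance is of order $1/k$. In the semi-supervised setting, each target observation $Y^T_i$ is paired with a source observation $Y^S_i$, and $m$ further source observations are available to lower this variance.

Several works exploit such data. \citet{ae} correct the Hill estimator by a difference of two source Hill estimators, and analyze the result with weighted tail empirical processes. \citet{aez} treat the maximum likelihood estimator. \citet{bmb} write the Hill estimator as a ratio of means and add a control variate to each mean, which defines the transferred Hill estimator. Their main result, Proposition 2 with its corollary, gives the asymptotic relative variance reduction (RVR). The proof, the only one we know of, treats the thresholds as fixed and quotes a first-order variance formula from \citet{ratio}. It then evaluates a list of moments and covariances and simplifies the resulting fraction. \\

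This paper obtains the result from one orthogonal projection and one application of dominated convergence. Neither the quoted formula nor the list of moments is needed. The key point is that the source control variate, once made orthogonal to the exceedance indicator, has the same form as the target residual. A single approximation therefore serves for both, and it removes both EVIs. The original formulas lack an overall factor $k$ and a factor $2$ in the cross term, and are false as printed. The corrected statement is the one proved here.

The tools are classical. Reducing a ratio to the mean of a residual is standard in survey sampling \citep{cochran}. The variance decomposition is that of semi-supervised least squares \citep[Theorem 3]{zbc}. Random thresholds are handled by an expansion of the type introduced by \citet{bahadur}. Their replacement by fixed thresholds in Hill-type estimators is studied by \citet{stupfler} and \citet{dhs}. \\

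Sections \ref{sec:EVT} and \ref{sec:CV} recall what is needed on extremes and on control variates. Section \ref{sec:main} states the results, and Section \ref{sec:comp} compares them with earlier formulas. The whole proof of the main result is in Appendix \ref{app:main}. Appendices \ref{app:random} and \ref{app:irregular} concern random thresholds and have no counterpart in the original proof.

\section{Extreme Value Theory} \label{sec:EVT}

\subsection{Domains of attraction}
Let $Y$ have a continuous cdf $F$ with a positive, possibly infinite, right endpoint, and let $U(t)=F^{\leftarrow}(1-1/t)$. Throughout, $k=k(n)\to\infty$ and $p:=k/n\to0$.

The condition $F\in\mathcal D(GEV_\gamma)$ means that $(U(ty)-U(t))/a(t)\to(y^\gamma-1)/\gamma$ as $t\to\infty$, for all $y>0$ and some positive function $a$. It implies $a(t)/U(t)\to\max(\gamma,0)$ and, with $\sigma=a/U$,
\begin{align}
\frac{\ln U(te^z)-\ln U(t)}{\sigma(t)}\underset{t\to\infty}{\longrightarrow} h(z):=\int_0^z e^{\min(\gamma,0)x}\,dx,\qquad z\in\mathbb R \label{eq:first}
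\end{align}
\citep[Lemma 1.2.9 and Section 3.5]{dhf}. For $\gamma>0$ we have $h(z)=z$ and we take $\sigma\equiv\gamma$. In this case \eqref{eq:first} is just the regular variation of $U$.

The second-order condition asks for $\rho\le 0$ and a function $\mathcal A(t)\to0$ such that
\begin{align*}
\frac{1}{\mathcal A(t)}\left(\frac{U(ty)-U(t)}{a(t)}-\frac{y^\gamma-1}{\gamma}\right)\underset{t\to\infty}{\longrightarrow}\int_1^y s^{\gamma-1}\int_1^s x^{\rho-1}\,dx\,ds,\qquad y>0.
\end{align*}
This convergence is locally uniform \citep[Section 2.3]{dhf}, and the limit vanishes at $y=1$. Hence, if $\gamma>0$ and $\sqrt k\,\mathcal A(n/k)=O(1)$,
\begin{align}
\ln U(y_n/p)-\ln U(1/p)=\gamma(y_n-1)+o(k^{-1/2})\quad\text{whenever } y_n=1+O(k^{-1/2}). \label{eq:second}
\end{align}
Only this consequence is used, and only for random thresholds. It also holds for exact Pareto laws.

\subsection{The Hill estimator}
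\begin{definition}[Hill estimator \citep{hill}]
For an i.i.d. sample with order statistics $Y_{1:n}\le\dots\le Y_{n:n}$ and $Y_{n-k:n}>0$, set
\begin{align*}
\widehat\gamma_H=\frac1k\sum_{i=1}^n\ln\left(Y_i/Y_{n-k:n}\right)\1_{\{Y_i>Y_{n-k:n}\}}.
\end{align*}
\end{definition}
The indicators sum to $k$, so this is a ratio of two sample means.

\section{The control variates method} \label{sec:CV}
Let $A,B,C,D\in L^2$, with $\E[C]\ne0$ and $R=\E[A]/\E[C]\neq0$. All four variables are observed on $n$ independent units, and $(B,D)$ on $m$ more. Write $\overline{X_N}$ for the mean of the first $N$ values of $X$, and
\begin{align*}
\Delta X=\overline{X_{n+m}}-\overline{X_n},\qquad w=\frac{m}{n+m},\qquad \epsilon=A-RC.
\end{align*}

\begin{definition}[Approximate control variates for a ratio \citep{ratio}]
Suppose that the covariance matrix $\Sigma$ of $(B,D)$ is invertible. The estimator of $R$ is $\widehat R=(\overline{A_n}+\alpha\Delta B)/(\overline{C_n}+\beta\Delta D)$, where
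\begin{align}
\begin{split}
\alpha&=\frac{\var(D)\cov(\epsilon,B)-\cov(B,D)\cov(\epsilon,D)}{\det\Sigma},\\
\beta&=\frac{\cov(B,D)\cov(\epsilon,B)-\var(B)\cov(\epsilon,D)}{R\det\Sigma}.
\end{split}\label{eq:coef}
\end{align}
\end{definition}
Substituting $\epsilon=A-RC$ gives the coefficients as they are printed in \citet{bmb}. With $V=\alpha B-R\beta D$, the errors of the plain ratio and of $\widehat R$ are exactly
\begin{align}
\frac{\overline{A_n}}{\overline{C_n}}-R=\frac{\overline{\epsilon_n}}{\overline{C_n}},\qquad \widehat R-R=\frac{\overline{\epsilon_n}+\Delta V}{\overline{C_n}+\beta\Delta D}. \label{eq:errors}
\end{align}
Replacing each denominator by its mean gives the linear terms of the delta method. The RVR compares their variances:
\begin{align}
L_0=\frac{\overline{\epsilon_n}}{\E[C]},\qquad L_1=\frac{\overline{\epsilon_n}+\Delta V}{\E[C]},\qquad \RVR=1-\frac{\var(L_1)}{\var(L_0)}. \label{eq:RVR}
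\end{align}

\section{Variance reduction for the Extreme Value Index} \label{sec:main}
The data are i.i.d. pairs $(Y^T_i,Y^S_i)_{i\le n}$ and $m=m(n)\ge1$ further independent copies of $Y^S$. No growth condition is placed on $m$. The target satisfies $F_T\in\mathcal D(GEV_{\gamma^T})$ with $\gamma^T>0$. The margins are continuous, as is implicit in \citet{bmb}, where both exceedance probabilities equal $k/n$. The source has a positive right endpoint, so that its log-excesses are defined.

\subsection{Transferred Hill estimator}
At the quantiles $u=U_T(1/p)$ and $v=U_S(1/p)$, set
\begin{align*}
C=\1_{\{Y^T>u\}},\qquad A=\ln(Y^T/u)\,C,\qquad D=\1_{\{Y^S>v\}},\qquad B=\ln(Y^S/v)\,D.
\end{align*}
A star denotes the same variables at the random thresholds $u^*=Y^T_{n-k:n}$ and $v^*=Y^S_{n-k:n}$. Thus $\widehat\gamma^T_H=\overline{A^*_n}/\overline{C^*_n}$.

\begin{definition}[Transferred Hill estimator \citep{bmb}]
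With $\alpha$ and $\beta$ from \eqref{eq:coef}, set
\begin{align*}
\widehat\gamma^T_{TH}=\frac{\overline{A^*_n}+\alpha\Delta B^*}{\overline{C^*_n}+\beta\Delta D^*}.
\end{align*}
\end{definition}

Its RVR is the quantity \eqref{eq:RVR} for $(A,B,C,D)$. This is the quantity evaluated in the original proof, which uses first-order variances and treats the summands as i.i.d. Exact variances cannot be used under assumptions on the upper tail alone. For instance, if $Y^T>0$ and $\mathbb P(\ln Y^T<-x)\sim1/\ln x$, the Hill estimator has infinite mean for every $n$.

The dependence is described by
\begin{align*}
Z^T=\ln\frac{p}{1-F_T(Y^T)},\qquad Z^S=\ln\frac{p}{1-F_S(Y^S)},
\end{align*}
whose joint law is determined by $p$ and the copula. Put $\lambda_p=\E[CD]/p$ and
\begin{align*}
c_{AD}=\E\left[Z^T-1\mid CD=1\right],\qquad c_{AB}=\E\left[(Z^T-1)Z^S\mid CD=1\right],
\end{align*}
with both set to $0$ if $\lambda_p=0$. The tail dependence is $\lambda=\lim_{p\to0}\lambda_p$, when this limit exists. The main result is the corrected form of Proposition 2 of \citet{bmb}.

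\begin{proposition} \label{prop:main}
Let $\epsilon'=A/\gamma^T-C$. The following hold as $n\to\infty$.
\begin{enumerate}
\item Whatever the source distribution, provided the coefficients \eqref{eq:coef} are defined,
\begin{align}
\RVR=\frac wp\cdot\frac{Q}{\var(B)\var(D)-\cov(B,D)^2}+o(w), \label{eq:one}
\end{align}
where
\begin{align*}
Q=\cov(\epsilon',B)^2\var(D)+\cov(\epsilon',D)^2\var(B)-2\,\cov(\epsilon',B)\cov(\epsilon',D)\cov(B,D).
\end{align*}
\item If $F_S\in\mathcal D(GEV_{\gamma^S})$ with $\gamma^S>0$, then the law of $\ln(Y^S/v)/\gamma^S$ given $Y^S>v$ tends to the standard exponential law, and
\begin{align}
\RVR=w\,\lambda_p^2\left(c_{AB}^2+c_{AD}^2\,\frac{2-p}{1-p}-2c_{AB}c_{AD}\right)+o(w). \label{eq:two}
\end{align}
Here $\lambda_p$ may be replaced by $\lambda$ when it exists. In $c_{AD}$ and $c_{AB}$, the variables $Z^T$ and $Z^S$ may be replaced by the scaled log-excesses $\ln(Y^T/u)/\gamma^T$ and $\ln(Y^S/v)/\gamma^S$.
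\end{enumerate}
\end{proposition}

\begin{corollary} \label{cor:free}
Fix the copula and the sequences $k$ and $m$.

$\bullet$ Replacing $F_T$ by another margin with a positive EVI changes the RVR by $o(w)$, whatever the source.

$\bullet$ If $\gamma^S>0$, the same is true when both margins are replaced by margins with positive EVIs.
\end{corollary}

Both are proved in Appendix \ref{app:main}.

\subsection{Random thresholds}
The next result shows that \eqref{eq:RVR} describes the limit laws of the estimators actually computed. The source EVI may have any sign, and no second-order condition is imposed on the source.

\begin{proposition} \label{prop:random}
Suppose that the target satisfies \eqref{eq:second} and that $F_S\in\mathcal D(GEV_{\gamma^S})$ for some $\gamma^S\in\mathbb R$. Then $R\to\gamma^T$ and
\begin{align*}
\widehat\gamma^T_H=R+L_0+o_{\mathbb P}(k^{-1/2}),\qquad \widehat\gamma^T_{TH}=R+L_1+o_{\mathbb P}(k^{-1/2}).
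\end{align*}
Along any subsequence on which $\RVR\to\kappa$,
\begin{align*}
\sqrt k\,(\widehat\gamma^T_H-R)\overset{d}{\to}\mathcal N\big(0,(\gamma^T)^2\big),\qquad \sqrt k\,(\widehat\gamma^T_{TH}-R)\overset{d}{\to}\mathcal N\big(0,(\gamma^T)^2(1-\kappa)\big).
\end{align*}
This remains true if the coefficients of $\widehat\gamma^T_{TH}$ are computed at the thresholds $(u^*,v^*)$, either from the law of a new pair or from the sample moments of the $n$ pairs.
\end{proposition}

The proof is in Appendix \ref{app:random}. Unlike Proposition \ref{prop:main}, this statement is false for a completely arbitrary source, as Appendix \ref{app:irregular} shows.

\section{Comparison with earlier formulas} \label{sec:comp}

\subsection{Comparison with the original statement}
The formulas of \citet{bmb} have $w/k$ in place of $w$, because the variance of the Hill estimator is taken in their proof to be $(\gamma^T)^2$ rather than $(\gamma^T)^2/k$. Their cross terms have coefficient $1$ in place of $2$. Their statement also uses one letter for $Z^T$ and $Z^S$, although their appendix distinguishes the two log-excesses. Their corollary is unaffected.

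The following example shows that the two factors are necessary. Let $P$ be uniform on $(0,1)$ and $0<\lambda\le1$. Set $P'=P/\lambda$ if $P<\lambda$, and $P'=(P-\lambda)/(1-\lambda)$ otherwise. Then $Y^T=1/P$ and $Y^S=1/P'$ are standard Pareto. For $p<\lambda$, the joint exceedance is $\{P<\lambda p\}$. On this event $Z^S$ is standard exponential and $Z^T=Z^S+\ell$, with $\ell=-\ln\lambda$. Hence $\lambda_p=\lambda$, $c_{AD}=\ell$ and $c_{AB}=1+\ell$. If $\lambda=1$, then $V=\epsilon$ and $L_1=\overline{\epsilon_{n+m}}/p$, so the RVR is $w$ and not $w/k$. If $\lambda<1$, the cross term does not vanish, so its coefficient affects the limit.

\subsection{Comparison with the adapted Hill estimator}
\begin{corollary} \label{cor:short}
If $\gamma^S>0$, $\lambda>0$, and $c_{AB}$ and $c_{AD}$ converge as $p\to0$, then $c_{AB}-c_{AD}\to1$ and
\begin{align*}
\RVR=w\lambda^2\left(1+c_{AD}^2\right)+o(w).
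\end{align*}
\end{corollary}
\begin{proof}
Write $p=e^{-t}$ and $\psi(t)=e^t\,\E[Z^T_+Z^S_+]$, which lies in $[0,2]$ by Cauchy--Schwarz. Both $Z^T$ and $Z^S$ have derivative $-1$ in $t$, so
\begin{align*}
\psi'(t)=e^t\,\E\left[(Z^TZ^S-Z^T-Z^S)CD\right]=\lambda_p(c_{AB}-c_{AD}-1).
\end{align*}
The derivative of a bounded function cannot have a nonzero limit. Finally, the bracket in \eqref{eq:two} equals $(c_{AB}-c_{AD})^2+c_{AD}^2/(1-p)$.
\end{proof}

The first assertion is a form of the known fact that two Hill estimators have asymptotic correlation $\lambda$ \citep[Proposition 2.1]{ae}. With equal tail fractions, the adapted Hill estimator of that paper has asymptotic RVR $w\lambda^2$, so the transferred estimator gains the extra term $w\lambda^2c_{AD}^2$. For the Gumbel copula with parameter $10$ and $w=5/6$, the main term is $w\lambda^2\approx0.72$. \citet{bmb} report $71\%$ in simulations of this model.

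\section{Conclusion}
The transferred Hill estimator removes a fraction $m/(n+m)$ of the variance that a linear regression on the two control variates explains. After normalization, the target residual is asymptotically a function of the target rank alone, and the same holds for the control variates of a heavy-tailed source. This is why the EVIs disappear from the RVR. The transferred moment estimator, whose coefficients are chosen separately for each moment, is not covered here.

\appendix

\section{Proof of Proposition \ref{prop:main}: the variance reduction as a projection} \label{app:main}

\subsection{Preliminary results}
\begin{lemma} \label{lem:exp}
Let $F\in\mathcal D(GEV_\gamma)$ be as in Section \ref{sec:EVT}, $u=U(1/p)$ and $Z=\ln(p/(1-F(Y)))$. Given $Y>u$, the variable $Z$ is standard exponential, and
\begin{align*}
\E\left[\left|\frac{\ln(Y/u)}{\sigma(1/p)}-h(Z)\right|^4\;\middle|\;Y>u\right]\underset{p\to0}{\longrightarrow}0.
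\end{align*}
\end{lemma}
\begin{proof}
The variable $F(Y)$ is uniform, and almost surely $Y=U(e^Z/p)$ and $\{Y>u\}=\{Z>0\}$. This gives the law of $Z$, and it remains to dominate the convergence \eqref{eq:first}. Let $d(t)=\ln U(et)-\ln U(t)$. By \eqref{eq:first}, $d(t)\sim h(1)\sigma(t)$ and $d(et)/d(t)\to e^{\min(\gamma,0)}\le1$. Thus $d(e^jt)\le e^{j/5}d(t)$ for large $t$ and all integers $j\geq0$. Summing over $j\le z$ bounds the ratio in \eqref{eq:first} by a constant times $e^{z/5}$, for $z\ge0$. The fourth power of this bound is integrable against $e^{-z}\,dz$.
\end{proof}

On $L^2$ modulo constants, use the inner product $\langle X,X'\rangle=\cov(X,X')/p$ and its norm. The variable $\xi^T=(Z^T-1)C$ has mean $0$ and norm $1$. Lemma \ref{lem:exp} for the target gives $\|\epsilon'-\xi^T\|\to0$ and $R=\E[A\mid C=1]\to\gamma^T$. Since $\|C\|\le1$, it follows that
\begin{align}
\|\epsilon/\gamma^T-\xi^T\|\to0. \label{eq:approx}
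\end{align}

\subsection{Proof of the first statement}
Let $\Pi$ be the orthogonal projection onto the plane spanned by $B$ and $D$. The formulas \eqref{eq:coef} are Cramer's rule for the equations $\cov(\epsilon-V,B)=\cov(\epsilon-V,D)=0$, so $V=\Pi\epsilon$. The two terms of
\begin{align*}
pL_1=\overline{(\epsilon-V)_n}+\overline{V_{n+m}}
\end{align*}
are therefore uncorrelated, and
\begin{align*}
\var(pL_1)=\frac{\var(\epsilon)-\var(V)}{n}+\frac{\var(V)}{n+m}=\frac{\var(\epsilon)-w\,\var(V)}{n}.
\end{align*}
Divide by $\var(pL_0)=\var(\epsilon)/n$. As $\Pi$ is a contraction, and both $\epsilon/\gamma^T$ and $\epsilon'$ are within $o(1)$ of the unit vector $\xi^T$,
\begin{align}
\frac{\RVR}{w}=\frac{\|\Pi\epsilon\|^2}{\|\epsilon\|^2}=\|\Pi\xi^T\|^2+o(1)=\|\Pi\epsilon'\|^2+o(1). \label{eq:cos}
\end{align}
This is \eqref{eq:one}, because $p\|\Pi\epsilon'\|^2=c^\top\Sigma^{-1}c=Q/\det\Sigma$ for $c=(\cov(\epsilon',B),\cov(\epsilon',D))^\top$. Nothing was used about the source beyond the existence of $\Sigma^{-1}$, not even continuity. \qed

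\subsection{Proof of the second statement}
The exponential limit is contained in Lemma \ref{lem:exp}. Let $\mu=\E[B\mid D=1]$ and $\eta=B-\mu D$. Then $\E[\eta]=\E[\eta D]=0$, so $(\eta,D)$ is an orthogonal basis of the plane, with $\|D\|^2=1-p$. Moreover $\eta$ is to the source what $\epsilon$ is to the target. Hence \eqref{eq:approx}, applied to the source, gives $\|\eta/\gamma^S-\xi^S\|\to0$ for the unit vector $\xi^S=(Z^S-1)D$. By \eqref{eq:cos} and Pythagoras' theorem,
\begin{align}
\frac{\RVR}{w}=\langle\xi^T,\xi^S\rangle^2+\frac{\langle\xi^T,D\rangle^2}{1-p}+o(1)=\lambda_p^2\left((c_{AB}-c_{AD})^2+\frac{c_{AD}^2}{1-p}\right)+o(1). \label{eq:pyth}
\end{align}
The second equality is the definition of $c_{AB}$ and $c_{AD}$, since $\xi^T$ is centered. Expanding the square gives \eqref{eq:two}.

It remains to justify the two replacements. By Lemma \ref{lem:exp} and Cauchy--Schwarz, using the scaled log-excesses changes the bounded quantities $\lambda_pc_{AD}$ and $\lambda_pc_{AB}$ by $o(1)$. If $\lambda>0$, then $\lambda/\lambda_p\to1$. If $\lambda=0$, both inner products in \eqref{eq:pyth} are $O(\sqrt{\lambda_p})=o(1)$ by Cauchy--Schwarz, because $\xi^T\xi^S$ and $\xi^TD$ have second moments $O(p)$ and vanish outside an event of probability $p\lambda_p$. \qed

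\subsection{Proof of Corollary \ref{cor:free}}
The term $\|\Pi\xi^T\|^2$ in \eqref{eq:cos} depends only on $p$, the copula and $F_S$. The main term of \eqref{eq:pyth} depends only on $p$ and the copula. \qed

\section{Proof of Proposition \ref{prop:random}: from fixed to random thresholds} \label{app:random}
Put $r=\sqrt{p/n}=p/\sqrt k$.

\subsection{Preliminary results}
\begin{lemma} \label{lem:count}
Let $Y_1,\dots,Y_N$, with $N\geq n$, be i.i.d. with continuous survival function $S$ and empirical survival function $S_N$. Let $u=U(1/p)$, and let $u^*=Y_{n-k:n}$ be computed from the first $n$ values. Then $S(u^*)=p+O_{\mathbb P}(r)$ and, uniformly in $y$ between $u$ and $u^*$,
\begin{align*}
S_N(y)-S(y)=S_N(u)-p+o_{\mathbb P}(r)=O_{\mathbb P}(r).
\end{align*}
\end{lemma}
\begin{proof}
The variable $S(u^*)$ is $\mathrm{Beta}(k+1,n-k)$, with mean $p+O(1/n)$ and variance $O(r^2)$. So it lies in $I=(p-\delta,p+\delta)$ with probability tending to one, where $\delta=pk^{-1/4}$. Let $G$ be the empirical cdf of the uniform variables $S(Y_i)$, $i\le N$. The process $M(x)=(G(x)-x)/(1-x)$ is a martingale with $\E[M(x)^2]=x/(N(1-x))$. Doob's inequality gives
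\begin{align*}
\E\Big[\sup_{x\in I}\,(M(x)-M(p-\delta))^2\Big]=O(\delta/n)=o(r^2).
\end{align*}
Since $M(p)=O_{\mathbb P}(r)$, we get $G(x)-x=G(p)-p+o_{\mathbb P}(r)$ uniformly on $I$, and likewise for left limits. Finally, almost surely $S_N(y)=G(S(y)-)$ for all $y$.
\end{proof}

\subsection{Expansion of the estimators}
\paragraph{Target threshold.} Take $N=n$ and $y=u^*$ in Lemma \ref{lem:count}. As $S_n(u^*)=p$, it gives $p-S(u^*)=\overline{C_n}-p+o_{\mathbb P}(r)$. Apply \eqref{eq:second} with $y_n=p/S(u^*)$ and recall that $R\to\gamma^T$:
\begin{align*}
p\ln(u^*/u)=R\,(\overline{C_n}-p)+o_{\mathbb P}(r).
\end{align*}
Between $u$ and $u^*$ we have $S_n=p\,(1+o_{\mathbb P}(1))$, so
\begin{align}
\overline{A^*_n}=\overline{A_n}-\int_u^{u^*}S_n(y)\,\frac{dy}{y}=Rp+\overline{\epsilon_n}+o_{\mathbb P}(r). \label{eq:target}
\end{align}
Dividing by $\overline{C^*_n}=p$ gives the expansion of $\widehat\gamma^T_H$.

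\paragraph{Source threshold.} Let $s=\sigma_S(1/p)$. By monotonicity, \eqref{eq:first} is locally uniform, so $(1-F_S(v^*))/p\to1$ in probability implies $\ln(v^*/v)=o_{\mathbb P}(s)$. Apply Lemma \ref{lem:count} to the source with $N=n+m$ and with $N=n$, and subtract. This gives $\Delta\1_{\{Y^S>y\}}=\Delta D+o_{\mathbb P}(r)=O_{\mathbb P}(r)$ uniformly between $v$ and $v^*$. Therefore
\begin{align}
\Delta D^*=\Delta D+o_{\mathbb P}(r),\qquad \Delta B^*=\Delta B-\int_v^{v^*}\Delta\1_{\{Y^S>y\}}\,\frac{dy}{y}=\Delta B+o_{\mathbb P}(sr). \label{eq:source}
\end{align}
With $\mu=\E[B\mid D=1]$ and $\eta=B-\mu D$, Lemma \ref{lem:exp} shows that $\mu/s$ and $\|\eta\|/s$ have finite positive limits. The sum $V=\alpha\eta+(\alpha\mu-R\beta)D$ is orthogonal and $\|V\|\le\|\epsilon\|=O(1)$. Hence $\alpha s$ and $\beta$ are bounded. By \eqref{eq:target} and \eqref{eq:source},
\begin{align*}
\widehat\gamma^T_{TH}-R=\frac{\overline{\epsilon_n}+\Delta V+o_{\mathbb P}(r)}{p+O_{\mathbb P}(r)}=L_1+o_{\mathbb P}(k^{-1/2}),
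\end{align*}
where the last step uses $k\var(L_1)\le k\var(L_0)=\|\epsilon\|^2\to(\gamma^T)^2$.

\paragraph{Limit laws.} With $V^\circ=V-\E[V]$,
\begin{align*}
\sqrt k\,L_1=\frac1{\sqrt k}\sum_{i\le n}(\epsilon_i-wV_i^\circ)+\frac{1-w}{\sqrt k}\sum_{n<i\le n+m}V_i^\circ.
\end{align*}
The summands are independent and centered, and the total variance tends to $(\gamma^T)^2(1-\kappa)$. By Lemma \ref{lem:exp}, $\epsilon$ and $V^\circ$ have fourth moments $O(p)$. As $m(1-w)\le n$, the fourth moments of the summands add up to $O(np/k^2)=O(1/k)$. Lyapunov's theorem applies, or Chebyshev's inequality if $\kappa=1$. The same argument with $V=0$ treats $L_0$.

\paragraph{Estimated coefficients.} The pair $(\alpha s,\beta)$ is a rational function of $p$ and of the first and second moments of $(A,B/s,C,D)$ divided by $p$. These arguments are bounded, and the denominators $\E[C]/p$, $R$ and $\det\Sigma/(sp)^2=(1-p)\|\eta\|^2/s^2$ stay away from zero. Passing to sample moments changes the arguments by $O_{\mathbb P}(k^{-1/2})$, since the fourth moments are $O(p)$.

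Passing to $(u^*,v^*)$ changes each of the four variables by a term of mean square $o_{\mathbb P}(p)$, under both the true and the empirical law. Indeed, $|C^*-C|$ has mean $O_{\mathbb P}(r)$ under both laws, $|A^*-A|\le|\ln(u^*/u)|\max(C,C^*)$, and the source is treated in the same way. So $\alpha s$ and $\beta$ change by $o_{\mathbb P}(1)$. As $\Delta B^*/s$ and $\Delta D^*$ are $O_{\mathbb P}(r)$, the expansion is unchanged. \qed

\section{An irregular source} \label{app:irregular}
Let $E$ be standard exponential, $m=n^2$, and
\begin{align*}
\ln Y^T=E,\qquad \ln Y^S=E+\sum_{j\geq1}\1_{\{E>t_j\}},\qquad t_j=\ln\frac{n_j}{k(n_j)},
\end{align*}
where $n_j$ grows so fast that $t_{j+1}\ge\max(t_j+1,3\ln n_j)$. The source is continuous and $B\in L^2$. Along $n=n_j$ we have $R=1$, $D=C$ and $\|B-A-C\|\to0$. Hence $\|\epsilon-(B-2D)\|\to0$, so that $(\alpha,\beta)\to(1,2)$ and $\RVR\to1$.

With probability tending to one, $\ln u^*>t_{j-1}$ and none of the $n+m$ values of $E$ exceeds $t_{j+1}$. On the sample we then have $D^*=C^*$ and $B^*=A^*+\1_{\{\overline{C_n}\le p\}}C$. Use \eqref{eq:target}, and \eqref{eq:source} with $Y^T$ in the role of the source. The numerator of $\widehat\gamma^T_{TH}-1$ becomes
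\begin{align*}
\overline{\epsilon_{n+m}}-\1_{\{\overline{C_n}>p\}}\Delta C+o_{\mathbb P}(r)=(\overline{C_n}-p)_++o_{\mathbb P}(r),
\end{align*}
and the denominator is $p+O_{\mathbb P}(r)$. Thus $\sqrt k\,(\widehat\gamma^T_{TH}-1)$ converges in law to the positive part of a standard normal variable, whereas $\kappa=1$ would require the limit $0$. Some regularity of the source is therefore necessary in Proposition \ref{prop:random}.

\end{document}
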